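# Two Sample-Size Thresholds for the Multiscale Entropy of a Covariance Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance Density Neural Networks attach to a covariance matrix $C$ the density matrices $e^{-\beta C}/\mathrm{Tr}\,e^{-\beta C}$. Their von Neumann entropies form a curve in $\beta$ that stays finite when $C$ is singular. We ask how accurately the population curve can be recovered from $n$ Gaussian observations in dimension $m$, uniformly over all $\beta>0$ and all singular $C$, with no bound on the eigenvalues. The answer has two thresholds. If $n/m$ stays bounded below one, no estimator asymptotically beats a constant guess. For $m\le n\le 4m$, the minimax error is $m^{-(1-\sqrt{m/n})}$ up to logarithmic factors. If $n/m$ stays bounded above four, it has exact order $(\log m)/\sqrt n$. One estimator, with no tuning parameter, attains both rates. In contrast, the entropy of the sample covariance can be wrong by $(1-o(1))\log m$, the whole range of the entropy, at every fixed ratio $n/m>1$. For full-rank matrices we also find how far the temperature can be lowered before estimation becomes impossible.

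## 1 Introduction

Roy, Moshfeghi and Smith (2026) use a Gibbs state of the covariance matrix as a graph shift operator, adapting the Laplacian construction of De Domenico and Biamonte (2016). They propose its entropy, the multiscale von Neumann entropy for covariance matrices (CVNE), as a descriptor of multivariate data. Unlike the log-determinant, it is finite for singular covariances. Unlike the entropy of the trace-normalised spectrum, it responds to changes of scale.

In practice the CVNE is computed from a sample covariance matrix. Whether the data determine the population CVNE does not appear to have been studied. There are two obstacles.

1. **Relative accuracy is needed.** As $\beta$ grows, the partition function of a singular matrix can fall from $m$ to $1$. At that point one misplaced eigenvalue can change the entropy by order $\log m$.
2. **There is no spectral bound.** The entropy depends on $\beta C$, which is unbounded as $\beta$ ranges over all scales.

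Earlier work on spectral functionals avoids these obstacles. Kong and Valiant (2017) estimate a bounded spectrum in Wasserstein distance, which does not resolve single eigenvalues. For smooth $f$, bounded $\|C\|$ and effective rank $r$, Koltchinskii (2024) estimates $\mathrm{Tr}f(C)$ with a bias term $r(r/n)^{(s+1)/2}$ at fixed order $s$. This term is of order $n$ when $r\asymp n$. The closest result, which continues the contour method of Mestre (2008), is due to Deitmar (2025). It gives error $O(n^{\varepsilon})$ for $\mathrm{Tr}f(C)$ in proportional dimension, and a central limit theorem for Gaussian data, when $f$ is a fixed holomorphic function and $\|C\|$ is bounded. However, bounded $\beta\|C\|$ forces the entropy to be $\log m-O(1)$, so these results reach only the top of the curve. Cai, Liang and Zhou (2015) need no spectral bound, but treat the log-determinant, whose estimation error has a law that does not depend on $C$. Quantum entropy estimation (Chen, Gao and Wang, 2026) concerns a different experiment, in which copies of the density matrix itself are supplied.

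In this work we determine the minimax exponent for the **entire entropy curve**. The main step is an orthogonal expansion of the error of an unbiased estimator of the partition function. Its coefficients come from densities of sums of exponential random variables, and exponential tilting of these densities gives relative-error bounds at all scales at once.

## 2 Background and Motivation

### Overview

**The observations.** We observe independent $X^{(1)},\dots,X^{(n)}\sim N(0,C)$ in $\mathbb R^m$. The eigenvalues of $C\succeq0$ are $\lambda_1,\dots,\lambda_m$. We write $W=\sum_sX^{(s)}X^{(s)\top}$ and $C_n=W/n$. An unknown mean is handled by centring and replacing $n$ with $n-1$.

**Why singular matrices and positive scales?** As $\beta\to\pm\infty$, the entropy tends to the logarithm of the multiplicity of an extreme eigenvalue. No sample size can uniformly distinguish a repeated positive eigenvalue from a slightly split one. A zero eigenvalue is different, because the data reveal the kernel exactly. Singular matrices with $\beta>0$ are therefore the natural setting for a guarantee at all scales. They arise whenever the channels satisfy a linear constraint, as in average-referenced EEG.

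**Notation.** Logarithms are natural and $D=\beta\,\partial_\beta$. Constants in $\lesssim$ and $\asymp$ are absolute unless a subscript shows a dependence.

**Definition 1 (CVNE; Roy et al., 2026).** Let $Z_\beta=\mathrm{Tr}\,e^{-\beta C}$ and $\rho_\beta=e^{-\beta C}/Z_\beta$. Then
$$S_\beta(C)=-\mathrm{Tr}\,\rho_\beta\log\rho_\beta=\log Z_\beta+U_\beta,\qquad U_\beta=-DZ_\beta/Z_\beta\ge0 .$$

**Definition 2 (Multiscale Risk).** The minimax risk is
$$R(m,n)=\inf_{\tilde S}\ \sup_{C\text{ singular}}\Big(\mathbb E\sup_{\beta>0}|\tilde S_\beta-S_\beta(C)|^2\Big)^{1/2},$$
where the infimum is over all estimators of the curve. For $a\ge1$, define $R_a(m,n)$ in the same way, but allow every $C\succeq0$ and restrict $\beta$ to the scales at which $Z_\beta\ge m^{1-a}$.

A singular matrix has $Z_\beta\ge1$ at every scale, so $R\le R_1\le R_a$.

**Definition 3 (Zonal Polynomials).** For a partition $\kappa$ of $k$, let $J_\kappa$ be the zonal polynomial, normalised so that
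$$J_\kappa(I_r)=[r]_\kappa:=\prod_{(i,j)\in\kappa}(r-i+2j-1).$$
The product is over the cells of $\kappa$, with row index $i$. Define $c_\kappa$ by the symmetric-function identity $\mathrm{Tr}\,X^k=\sum_{\kappa\vdash k}c_\kappa J_\kappa(X)$.

On $m\times m$ matrices, $J_\kappa$ vanishes if $\kappa$ has more than $m$ rows. A primed sum omits those partitions.

> **Takeaway.** Recovering the CVNE at all scales requires relative accuracy for $Z_\beta$, even when $Z_\beta$ is of order one and $\beta\|C\|$ is arbitrarily large.

## 3 Estimating the Multiscale Entropy

We first define the estimator and then state its guarantees. All proofs are in the Appendix.

**Definition 4 (Debiased CVNE).** For $n\ge m$, let
$$\hat p_k=\sum_{\kappa\vdash k}{}'\,\frac{c_\kappa J_\kappa(W)}{[n]_\kappa},\qquad \hat Z_\beta=m+\sum_{k\ge1}\frac{(-\beta)^k}{k!}\hat p_k .$$
When $\hat Z_\beta>0$, let $\hat S_\beta$ be $\log\hat Z_\beta-D\hat Z_\beta/\hat Z_\beta$, clipped to $[0,\log m]$. Otherwise let $\hat S_\beta=0$.

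The $\hat p_k$ are the classical unbiased estimators of $\mathrm{Tr}\,C^k$. For example,
$$\hat p_2=\frac{n\,\mathrm{Tr}\,W^2-(\mathrm{Tr}\,W)^2}{n(n-1)(n+2)} .$$
Individual terms of the series are enormous when $\beta\|C\|$ is large, but their errors cancel.

**Theorem 1 (Scale-Free Variance Bound).** *For $n\ge m$, the series $\hat Z_\beta$ is almost surely entire in $\beta$, and $\mathbb E\hat Z_\beta=Z_\beta$. If $n\ge m+3$, then for every $C\succeq0$ and $\beta>0$,*
$$\mathrm{Var}\,\hat Z_\beta\le\frac{m}{\pi(n-m-2)} .$$

This does not give consistency when $Z_\beta$ and $n/m$ are both bounded. The main theorem rests on the further fact that the error shrinks as $Z_\beta$ falls.

**Theorem 2 (Two Thresholds).** *The following hold for all $m$ larger than an absolute constant.*

1. *If $n<m$, then*
$$\tfrac12\log(m-n)\le R(m,n)\le\tfrac12\log m .$$
2. *If $m\le n\le4m$, then*
$$\frac{(\log m)^{3/4}}{m^{1-\sqrt{m/n}}}\ \lesssim\ R(m,n)\ \lesssim\ \frac{(\log m)^{6}}{m^{1-\sqrt{m/n}}} .$$
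3. *If $n\ge4m$, then $(\log m)/\sqrt n\lesssim R(m,n)\lesssim(\log m)^6/\sqrt n$. If $n\ge(4+\delta)m$ with $\delta>0$, then*
$$R(m,n)\asymp_\delta\frac{\log m}{\sqrt n}.$$

*The upper bounds in parts 2 and 3 are attained by $\hat S$, and hold for $R_1$ as well. All lower bounds hold even at a single prescribed $\beta>0$.*

Two consequences follow. For any fixed $\varepsilon>0$, the number of observations needed for risk $\varepsilon$ is
$$m+\Theta\Big(\frac{m\log\log m}{\log m}\Big)\qquad(m\to\infty).$$
For risk $m^{-s}$ with $0<s<1/2$, it is $(1+o(1))\,m/(1-s)^2$.

The exponent has a simple interpretation. Suppose the nonzero eigenvalues of $\beta C$ all lie near $\log m$, so that together they weigh about as much as the zero mode. One of them can be lowered by a factor close to $1-\sqrt{m/n}$ without being reliably detected. This is the spiked-model threshold of Baik, Ben Arous and Péché (2005) and Onatski, Moreira and Hallin (2013). The hidden eigenvalue then has Gibbs weight about $m^{-(1-\sqrt{m/n})}$. That weight becomes small at $n=m$, and it drops below ordinary sampling noise at $n=4m$. The upper bound shows that no other spectrum, at any scale, is harder by more than logarithmic factors.

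The same argument limits how far a full-rank matrix can be cooled.

**Theorem 3 (Lowest Estimable Temperature).** *Fix $a\ge1$, and let $m\to\infty$ with $m/n\to\gamma\in(0,1)$. If $a\sqrt\gamma<1$, then*
$$R_a(m,n)=m^{-\min\{1/2,\;1-a\sqrt\gamma\}+o(1)},$$
*and $\hat S$ attains this rate. If $a\sqrt\gamma>1$, then $R_a(m,n)\asymp_{a,\gamma}\log m$.*

To leading order, uniform estimation is thus possible until $\log(m/Z_\beta)$ reaches $\sqrt{n/m}\,\log m$, and no further.

> **Takeaway.** Slightly more than one observation per channel determines the whole CVNE curve of a singular covariance. Slightly more than four give the $n^{-1/2}$ rate. Neither constant can be lowered.

## 4 Comparison and Computation

### 4.1 The Entropy of the Sample Covariance

**Proposition 4 (Failure of the Plug-in Entropy).** *If $m\to\infty$ and $m/n\to\gamma\in(0,1)$, there are singular matrices $C$ with $S_1(C)\to0$ and $S_1(C_n)/\log m\to1$ in probability.*

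An almost pure state can therefore appear to have almost maximal entropy. The table compares worst-case errors as $m\to\infty$. Its entries follow from Theorem 2 and Proposition 4.

| $n/m$ | Plug-in $S_\beta(C_n)$ | Debiased $\hat S_\beta$, and minimax |
|---|---|---|
| $16/9$ | $(1-o(1))\log m$ | $m^{-1/4+o(1)}$ |
| $9/4$ | $(1-o(1))\log m$ | $m^{-1/3+o(1)}$ |
| $4$ | $(1-o(1))\log m$ | $m^{-1/2+o(1)}$ |
| $100$ | $(1-o(1))\log m$ | $\Theta(m^{-1/2}\log m)$ |

### 4.2 Computational Cost

Formula (3) below shows that $c_\kappa=0$ if the third row of $\kappa$ has at least two cells. Only $O(k^2)$ partitions of $k$ remain, and this family is closed under removing cells. The recursion of Koev and Edelman (2006) therefore computes $\hat p_1,\dots,\hat p_K$ from the sample eigenvalues in $\mathrm{poly}(m,K)$ arithmetic operations. By the moment bound at the end of A.1, applied to $\beta C$, taking $K=O(1+\beta\|C\|+\log(m/\varepsilon))$ approximates $\hat Z_\beta$ within $\varepsilon$ in $L^2$. The cancellation in the series calls for extended precision.

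## 5 Conclusions and Limitations

For singular covariances and $m\le n=O(m)$, the multiscale entropy has minimax error $m^{-\min\{1/2,\,1-\sqrt{m/n}\}+o(1)}$. Estimating all scales together costs nothing in this exponent compared with estimating one.

A logarithmic gap remains between our bounds for $m\le n\le(4+o(1))m$. The proofs use independent Gaussian observations, and do not cover temporal dependence or negative $\beta$. We have run no numerical experiments, and only Theorem 1 gives a guarantee for the estimator with explicit constants.

## 6 Impact Statement

This work is theoretical. It suggests caution when comparing plug-in CVNE values across recordings with different lengths or channel counts, since sampling alone can produce large differences.

## A Appendix

### A.1 Orthogonal Expansion of the Error

Write $\Delta_\beta=\hat Z_\beta-Z_\beta$. For a multi-index $\alpha\in\mathbb N_0^m$ with $|\alpha|=k\ge1$, let $\mu_1,\dots,\mu_k$ list each $\lambda_i$ exactly $\alpha_i$ times. Define
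$$q_\alpha(\beta)=\beta^k\mu_1\cdots\mu_k\int_{t_j\ge0,\ \sum t_j=1}e^{-\beta\sum_jt_j\mu_j}\,dt_1\cdots dt_{k-1}. \tag{1}$$
This is zero if some $\mu_j=0$. Otherwise it is $\beta$ times the density at $\beta$ of a sum of independent exponential variables with rates $\mu_j$.

**Lemma 1 (Orthogonal Expansion).** *Let $n\ge m$. Then $\hat Z_\beta$ is almost surely entire. There are centred, uncorrelated variables $\xi_\alpha$, with variances $v_\alpha$, such that for all $j\ge0$ and $\beta>0$,*
$$D^j\Delta_\beta=\sum_\alpha D^jq_\alpha(\beta)\,\xi_\alpha\quad\text{in }L^2. \tag{2}$$
*The polynomials $\Phi_k(x)=\sum_{|\alpha|=k}v_\alpha x^\alpha$ satisfy the following.*

*(a) $\Phi_k(1,\dots,1)\le 2r_k/k$, where $r_k=\prod_{s=0}^{k-1}\frac{m+2s}{n+2s}$.*

*(b) If $k\le n$, $x\in[0,M]^m$ and $\tau=\sum_ix_i$, then for each $i$,*
$$\partial_i\Phi_k(x)\le\frac2n\prod_{s=1}^{k-1}\frac{\tau+2sM}{n-s}.$$

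Computing the variance of an unbiased estimator from the Taylor coefficients of its mean goes back to Bhattacharyya (1946). Bakshi, Singh and Tan (2026) use the same principle to retain cancellations between quantum moment estimates. The orthogonality used below is that of Laguerre polynomials of matrix argument (Faraut and Korányi, 1994).

We use four standard facts (Macdonald, 1995, Chapter VII; Muirhead, 1982, Chapter 7). Write $p_k(X)=\mathrm{Tr}\,X^k$. For a permutation $\sigma$, let $p_\sigma$ be the product of $p_{|c|}$ over its cycles $c$, and let $\mathrm{cyc}(\sigma)$ be the number of cycles.

- **(Z1)** The $J_\kappa$ are orthogonal for a scalar product on symmetric functions in which the products of power sums are also orthogonal and $\langle p_k,p_k\rangle=2k$. The squared norm $N_\kappa=\langle J_\kappa,J_\kappa\rangle$ is the product of the hook lengths of $2\kappa$. Moreover, $J_\kappa=\sum_{\sigma\in S_k}2^{k-\mathrm{cyc}(\sigma)}\omega^\kappa_\sigma\,p_\sigma$ with $|\omega^\kappa_\sigma|\le1$.
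- **(Z2)** For small $X$, $\det(I-X)^{-n/2}=\sum_\kappa[n]_\kappa J_\kappa(X)/N_\kappa$.
- **(Z3)** $\mathbb EJ_\kappa(W)=[n]_\kappa J_\kappa(C)$.
- **(Z4)** The homogeneous polynomials of degree $k$ on symmetric $m\times m$ matrices form a direct sum of spaces $\mathcal P_\kappa$, indexed by the $\kappa\vdash k$ with at most $m$ rows. For every symmetric $B$, the polynomial $H\mapsto J_\kappa(BH)$ lies in $\mathcal P_\kappa$.

By (Z1), the numbers $\nu_\kappa=c_\kappa^2N_\kappa/(2k)$ sum to one over $\kappa\vdash k$. The coefficient of $p_k$ in $J_\kappa$ equals the coefficient of $r$ in $[r]_\kappa$, so
$$c_\kappa=\frac{2k}{N_\kappa}\prod_{(i,j)\in\kappa\setminus\{(1,1)\}}(2j-i-1). \tag{3}$$

*Proof of Lemma 1.* The estimator is orthogonally invariant, so take $C$ diagonal. Write $W=C^{1/2}VC^{1/2}$, with $V$ a standard Wishart matrix. For small symmetric $H$, let $\mathbb E_H$ denote expectation when $V$ instead has scale matrix $I+H$. The likelihood ratio is
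$$L_H=\det(I+H)^{-n/2}\exp\big(\tfrac12\mathrm{Tr}\,H(I+H)^{-1}V\big),$$
and a Gaussian integral gives
$$\mathbb E_0L_HL_{H'}=\det(I-HH')^{-n/2}\qquad(\|H\|,\|H'\|<1). \tag{4}$$

**Step 1: orthogonal variables.** Let $\Lambda_\kappa(H)$ be the $\mathcal P_\kappa$-component of the Taylor series of $L_H$ in $H$. Its coefficients are polynomials in $V$. We may differentiate (4) under the expectation because $V$ has exponential moments. Taking components in $H$ and then in $H'$, and using (Z2) and (Z4), gives
$$\mathbb E_H\Lambda_\kappa(B)=\frac{[n]_\kappa}{N_\kappa}J_\kappa(BH),\qquad \mathbb E_0\Lambda_\kappa(B)\Lambda_{\kappa'}(B')=\delta_{\kappa\kappa'}\frac{[n]_\kappa}{N_\kappa}J_\kappa(BB').$$
These identities are polynomial in $B,B'$, so they also hold for complex symmetric matrices. Put
$$T_k(B)=\frac1k\sum_{\kappa\vdash k}{}'\,\frac{c_\kappa N_\kappa}{[n]_\kappa}\Lambda_\kappa(B).$$
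Then
$$\mathbb E_HT_k(B)=\frac{\mathrm{Tr}(BH)^k}{k},\qquad \mathbb E_0T_k(B)T_{k'}(B')=\delta_{kk'}\frac2k\sum_{\kappa\vdash k}{}'\,\nu_\kappa\frac{J_\kappa(BB')}{[n]_\kappa}. \tag{5}$$
Define $\xi_\alpha$ by $T_k(\mathrm{diag}\,b)=(-1)^k\sum_{|\alpha|=k}b^\alpha\xi_\alpha$. These variables are centred. For diagonal $B,B'$, the covariance in (5) depends only on the products $b_ib_i'$. Comparing coefficients shows that the $\xi_\alpha$ are uncorrelated and that
$$\Phi_k(x)=\frac2k\sum_{\kappa\vdash k}{}'\,\nu_\kappa\frac{J_\kappa(\mathrm{diag}\,x)}{[n]_\kappa}. \tag{6}$$

**Step 2: the bounds.** Number the cells of $\kappa$ row by row as $s=0,\dots,k-1$. At cell $s$, the quantity $e=2j-i-1$ lies in $[-s,2s]$ and exceeds $-m$. The ratio $(m+e)/(n+e)$ is therefore positive, and it is nondecreasing in $e$. Hence $[m]_\kappa/[n]_\kappa\le r_k$, which proves (a).

For $k\le n$ we also get $[n]_\kappa\ge n(n-1)\cdots(n-k+1)$. On $[0,M]^m$ we have $p_d\le\tau M^{d-1}$, so
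$$0\le\partial_ip_\sigma\le k\,\tau^{\mathrm{cyc}(\sigma)-1}M^{k-\mathrm{cyc}(\sigma)}.$$
By (Z1),
$$\partial_iJ_\kappa\le k\sum_{\sigma\in S_k}\tau^{\mathrm{cyc}(\sigma)-1}(2M)^{k-\mathrm{cyc}(\sigma)}=k\prod_{s=1}^{k-1}(\tau+2sM).$$
Substituting in (6) proves (b).

**Step 3: the expansion.** Integrate over the circle $|z|=A:=3\|C\|+1$, on which $B_z=(z-C)^{-1}C$ has norm at most $1/2$. For entire $f$, put
$$\Psi(f)=\sum_{k\ge1}\frac1{2\pi \mathrm i}\oint f'(z)\,T_k(B_z)\,dz=\sum_\alpha(-1)^{k}\mu_1\cdots\mu_k\,f'[\mu_1,\dots,\mu_k]\,\xi_\alpha ,$$
where brackets denote divided differences. The coefficient of $\xi_\alpha$ has modulus at most $2^{-k}A\max_{|z|=A}|f'|$. By (a), the series converges in $L^2$ and
$$\|\Psi(f)\|_2\le A\max_{|z|=A}|f'|. \tag{7}$$

Take $f(z)=z^d$. Terms with $k>d$ vanish, so $\Psi(f)$ is a polynomial in $V$. Since $z-C(I+H)=(z-C)(I-B_zH)$, equation (5), integration by parts and the residue theorem give, for small $H$,
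$$\mathbb E_H\Psi(f)=-\frac1{2\pi \mathrm i}\oint f'(z)\log\det(I-B_zH)\,dz=\mathrm{Tr}\,(C(I+H))^d-\mathrm{Tr}\,C^d .$$
By (Z3), the polynomial $\hat p_d-\mathrm{Tr}\,C^d$ has the same expectations. Uniqueness of Laplace transforms yields $\Psi(z^d)=\hat p_d-\mathrm{Tr}\,C^d$ almost surely.

Now (7) gives $\|\hat p_d\|_2\le(m+d)A^d$. Hence $\hat Z_\beta$ is almost surely entire, and its differentiated series converge in $L^2$. By (7) again, $D^j\Delta_\beta=\Psi(D^je^{-\beta z})$. For $f=e^{-\beta z}$, the Hermite–Genocchi formula gives $\mu_1\cdots\mu_kf'[\mu_1,\dots,\mu_k]=(-1)^kq_\alpha(\beta)$. Differentiating this identity in $\beta$ proves (2). ∎

### A.2 Proof of Theorem 1

**Lemma 2 (Tilted Coefficients).** *We have $0\le q_\alpha\le\sqrt{k/2\pi}$. For $0\le w<\min_j\mu_j$,*
$$I_\alpha:=\sum_{i=0}^2\int_1^\infty(D^iq_\alpha)^2\,\frac{d\beta}\beta\ \lesssim\ k^5(1+w)^4e^{-2w}\prod_{j=1}^k\Big(\frac{\mu_j}{\mu_j-w}\Big)^2 .$$

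*Proof.* We may assume that all $\mu_j>0$. Let $\tilde q$ be (1) with the rates $\mu_j-w$. Then
$$q_\alpha(\beta)=e^{-w\beta}\,\tilde q(\beta)\prod_j\frac{\mu_j}{\mu_j-w}. \tag{8}$$
For independent standard exponentials $E_j$, the sum $\Gamma=\sum_jE_j$ is independent of $(E_j/\Gamma)_j$. Thus $\sum_jE_j/(\mu_j-w)=\Gamma Y$ with $Y>0$ independent of $\Gamma$, and
$$\tilde q(\beta)=\mathbb E\,\varphi_k(\beta/Y),\qquad\varphi_k(y)=\frac{y^ke^{-y}}{(k-1)!}.$$
Stirling's inequality gives $\max\varphi_k=\varphi_k(k)\le\sqrt{k/2\pi}$. Taking $w=0$ proves the first claim.

Use the dilation-invariant norm of $L^2((0,\infty),dy/y)$. Since $\int\varphi_k\,dy/y=1$, we have $\|\varphi_k\|^2\le\sqrt k$. Also $D\varphi_k=k(\varphi_k-\varphi_{k+1})$. Minkowski's inequality then gives
$$\|D^i\tilde q\|^2\le\|D^i\varphi_k\|^2\lesssim k^5\qquad(i\le2).$$
For $\beta\ge1$ and $i\le2$, we have $|D^ie^{-w\beta}|\le2(1+w)^2e^{-w}$. The product rule applied to (8) finishes the proof. ∎

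Lemma 1 gives convergence and unbiasedness. Lemmas 1(a) and 2 give
$$\mathrm{Var}\,\hat Z_\beta=\sum_\alpha q_\alpha(\beta)^2v_\alpha\le\frac1\pi\sum_{k\ge1}r_k .$$
The identity $(n-m-2)r_k=(n+2k-2)r_k-(n+2k)r_{k+1}$ telescopes to $\sum_kr_k\le m/(n-m-2)$. This proves Theorem 1. ∎

### A.3 Error Bounds at All Scales

**Lemma 3 (Maximal Inequality).** *Let $m$ exceed an absolute constant, let $0<\theta\le1$, and suppose that*
$$\eta:=1-\frac m{\theta^2n}\ge\frac1{\log m}.$$
*If $b>0$ and $\ell:=\log(m/Z_b)\le\log^2m$, then*
$$\mathbb E\sup_{\beta\ge b}\big(\Delta_\beta^2+(D\Delta_\beta)^2\big)\lesssim\frac1{\eta^6n}\Big[\frac m{\theta^2}(1+\ell)^4e^{-2(1-\theta)\ell}+\sum_i(1+b\lambda_i)^6e^{-2b\lambda_i}\Big]+e^{-n^{1/3}}.$$

*Proof.* Rescale so that $b=1$. The half-line Sobolev inequality states that
$$\sup_{\beta\ge1}g^2\le\int_1^\infty\big(g^2+(Dg)^2\big)\frac{d\beta}\beta .$$
Together with (2), it bounds the left side of the lemma by $2\sum_\alpha v_\alpha I_\alpha$.

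**Step 1: weights controlled by the partition function.** Set
$$w_*=(1-\theta)\ell,\qquad x_i=\Big(1+\frac{w_*}{\max\{3,\lambda_i-w_*\}}\Big)^2\le M:=\log^4m .$$
We claim that $x_i$ is a concave function of $y=e^{-\lambda_i}$. With $u=-\log y-w_*$,
$$\frac{d^2}{dy^2}u^{-p}=\frac{p(p+1-u)}{y^2u^{p+2}}\le0\qquad(p=1,2,\ u\ge3).$$
The function is therefore nondecreasing and concave until $u$ falls to $3$, and constant afterwards, which proves the claim. The average of the $e^{-\lambda_i}$ is $e^{-\ell}$, so Jensen's inequality gives
$$\tau=\sum_ix_i\le m\Big(1+\frac{(1-\theta)\ell}{\max\{3,\theta\ell\}}\Big)^2\le\frac m{\theta^2}=(1-\eta)n .$$
Since $n\ge m$ and $\eta\ge1/\log m$, for large $m$ we have $(\tau+2sM)/(n-s)\le1-\eta/2$ whenever $s\le\sqrt n$. Lemma 1(b) and Euler's identity for homogeneous polynomials give, for $k\le\sqrt n$,
$$\partial_i\Phi_k(x)\le\frac2n(1-\eta/2)^{k-1},\qquad\Phi_k(x)\le\frac{2\tau}n(1-\eta/2)^{k-1}. \tag{9}$$

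**Step 2: degrees $k\le\sqrt n$.** Fix $\alpha$ with $q_\alpha\not\equiv0$, and let $\lambda_i>0$ be the smallest eigenvalue it uses. Apply Lemma 2 with
$$w=\min\{w_*,(\lambda_i-3)_+\}.$$
Every eigenvalue $\lambda_j$ used by $\alpha$ satisfies $(\lambda_j/(\lambda_j-w))^2\le x_j$. This is clear if $w=0$. Otherwise it follows from $w\le w_*$ and $\lambda_j-w\ge\max\{3,\lambda_j-w_*\}$.

If $w=w_*$, we obtain
$$I_\alpha\lesssim k^5(1+\ell)^4e^{-2w_*}x^\alpha .$$
If not, then $w=(\lambda_i-3)_+$, so $e^{-2w}\le e^{6-2\lambda_i}$ and $\lambda_i/(\lambda_i-w)\le1+\lambda_i$. Using the last bound for one occurrence of $\lambda_i$ gives
$$I_\alpha\lesssim k^5(1+\lambda_i)^6e^{-2\lambda_i}\,\partial_ix^\alpha .$$
Consequently,
$$\sum_{|\alpha|=k}v_\alpha I_\alpha\lesssim k^5\Big[(1+\ell)^4e^{-2w_*}\Phi_k(x)+\sum_i(1+\lambda_i)^6e^{-2\lambda_i}\partial_i\Phi_k(x)\Big].$$
Insert (9) and use $\sum_kk^5(1-\eta/2)^{k-1}\lesssim\eta^{-6}$. This gives the bracketed term of the lemma.

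**Step 3: degrees $k>\sqrt n$.** Lemma 2 with $w=0$ and Lemma 1(a) bound their contribution by a constant times $\sum_{k>\sqrt n}k^4r_k$. We have $n-m\ge\eta n\ge n/\log n$, and so
$$r_k\le\exp\Big(-\sum_{s<k}\frac{n-m}{n+2s}\Big)\le(1+2k/n)^{-n/(2\log n)} .$$
For $k>\sqrt n$, this is at most $(n/2k)^6(1+2/\sqrt n)^{6-n/(2\log n)}$. The sum is therefore $O(e^{-n^{1/3}})$. ∎

**From the partition function to the entropy.** Fix $a\ge1$, and consider scales with $Z_\beta\ge m^{1-a}$. At these scales, $0\le U_\beta=S_\beta-\log Z_\beta\le a\log m$. Put
$$\epsilon_\beta=\frac{\big(\Delta_\beta^2+(D\Delta_\beta)^2\big)^{1/2}}{Z_\beta}.$$
If $\epsilon_\beta\le1/2$, then $|\log(\hat Z_\beta/Z_\beta)|\le2\epsilon_\beta$ and
$$\Big|\frac{D\hat Z_\beta}{\hat Z_\beta}-\frac{DZ_\beta}{Z_\beta}\Big|=\frac{|D\Delta_\beta+U_\beta\Delta_\beta|}{\hat Z_\beta}\le2(1+U_\beta)\epsilon_\beta .$$
If $\epsilon_\beta>1/2$, clipping bounds the entropy error by $\log m$. In both cases,
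$$|\hat S_\beta-S_\beta|\lesssim a\,\epsilon_\beta\log m .$$

The function $\log(m/Z_\beta)$ is continuous and nondecreasing, and it starts at zero. For each integer $l\in[1,a\log m]$ that it attains, choose $b_l$ with $Z_{b_l}=me^{-l}$. Put $b_0=0$, where Lemma 3 holds by monotone convergence. Every scale under consideration satisfies $\beta\ge b_l$ and $Z_\beta\ge Z_{b_l}/e$ for some $l$. Hence $\mathbb E\sup\epsilon_\beta^2$ is at most $e^2$ times the sum over $l$ of the bound in Lemma 3 divided by $Z_{b_l}^2$. We sum its three terms separately.

- The first bracketed term becomes $(1+l)^4e^{2\theta l}/(\theta^2m)$. Its sum is $O_a(\theta^{-3}m^{2a\theta-1}\log^4m)$.
- The second is $O(1/Z_{b_l})$, because $(1+y)^6e^{-y}$ is bounded. It sums to $O(1)$ over $l\le\log m$. For larger $l$, write $e^{-b_l\lambda_i}=\rho_iZ_{b_l}$ with $\sum_i\rho_i=1$. The term is then at most $(1+l)^6\sum_i\rho_i^2(1-\log\rho_i)^6\lesssim(1+l)^6$.
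- The remainder sums to $O(m^{2a-2}e^{-n^{1/3}})=O_a(1/n)$.

Thus, for $\theta,\eta$ as in Lemma 3, for $\log m\ge a$, and for every $C\succeq0$,
$$\mathbb E\sup_{\beta:\,Z_\beta\ge m^{1-a}}|\hat S_\beta-S_\beta|^2\lesssim_a\frac{\log^2m}{\eta^6n}\Big[\frac{m^{2a\theta-1}\log^4m}{\theta^3}+1+\mathbf 1_{\{a>1\}}\log^7m\Big]. \tag{10}$$

### A.4 Proof of Theorem 2

**Upper bounds.** The constant estimator $\frac12\log m$ gives the upper bound in part 1. For the others, use (10) with $a=1$, and write $t=1/\log m$. For large $m$, we have $1-(1+t)^{-2}\ge t$.

For $m\le n\le4m$, take $\theta=(1+t)\sqrt{m/n}\ge1/2$. If $\theta\le1$, then $\eta\ge t$ and $m^\theta\le e\,m^{\sqrt{m/n}}$, so (10) gives part 2. If $\theta>1$, then $m^{\sqrt{m/n}-1}\ge1/e$, and the trivial bound $\log m$ suffices.

For $n\ge4m$, take $\theta=(1+t)/2$. This gives $(\log m)^6/\sqrt n$.

For $n\ge(4+\delta)m$, take $\theta=(4+\delta/2)^{-1/2}<1/2$. Then $\eta\gtrsim_\delta1$ and the bracket in (10) is $O_\delta(1)$. This gives $(\log m)/\sqrt n$ once $m$ is large in terms of $\delta$. The preceding bound covers the remaining $m$.

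**Lower bounds.** By rescaling, it suffices to work at $\beta=1$. The next lemma combines the usual second-moment calculation for a random spike with the risk comparison of Brown and Low (1996).

**Lemma 4 (Hidden Eigenvalue).** *Let $1\le d\le n$, $\lambda>0$, $Q\succeq0$ and $0<h<\sqrt{d/n}$. Put $C_0=\lambda I_d\oplus Q$, and put $C_u=\lambda(I_d-huu^\top)\oplus Q$ for unit vectors $u\in\mathbb R^d$. Over these matrices, every estimator of $S_1$ has worst-case root mean squared error at least*
$$\tfrac12(1-nh^2/d)^{1/4}\,|S_1(C_0)-S_1(C_u)| .$$

*Proof.* Let $P_0$ be the law of the data under $C_0$, and let $P_1$ be the mixture over uniform $u$. By (4), with $(x)_k$ the rising factorial,
$$\Xi:=\int\Big(\frac{dP_1}{dP_0}\Big)^2dP_0=\mathbb E\big(1-h^2\langle u,u'\rangle^2\big)^{-n/2}=\sum_{k\ge0}\frac{(n/2)_k(1/2)_k}{(d/2)_k\,k!}h^{2k}.$$
Since $(n/2)_k/(d/2)_k\le(n/d)^k$, we get $\Xi\le(1-nh^2/d)^{-1/2}$. The entropy of $C_u$ does not depend on $u$. If $\tilde S$ has worst-case error $r$, then Cauchy–Schwarz gives
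$$|S_1(C_0)-S_1(C_u)|\le\mathbb E_{P_1}|\tilde S-S_1(C_u)|+\mathbb E_{P_1}|\tilde S-S_1(C_0)|\le r+r\sqrt\Xi\le2r\sqrt\Xi .\qquad∎$$

*Part 1.* Compare two spectra that each contain $n$ eigenvalues equal to $T^2$. In the first, the other $m-n$ eigenvalues are zero. In the second, one of them is zero and the rest equal $T$. As $T\to\infty$, the entropies tend to $\log(m-n)$ and $0$.

Give both matrices Haar-random eigenvectors. The law of the $m\times n$ data matrix $X$ is then invariant under left multiplication by orthogonal matrices. Its conditional law given $X^\top X$ is therefore the same in both models. The matrix $X^\top X/T^2$ is distributed as
$$G^\top G\qquad\text{and}\qquad G^\top G+T^{-1}F^\top F,$$
respectively, where $G,F$ are independent standard Gaussian matrices and $G$ is $n\times n$. The matrix $G^\top G$ has a density, and translation is continuous in $L^1$. Hence the total variation distance between the two data laws tends to zero.

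For two targets $s_0,s_1$, the average mean squared error of any estimator is at least $(s_0-s_1)^2(1-\mathrm{TV})/4$. Letting $T\to\infty$ proves part 1.

*Part 2.* In Lemma 4, take
$$d=m-1,\qquad Q=0,\qquad\lambda=\log(d/5),\qquad h=(1-t)\sqrt{d/n}.$$
For large $m$, we have $h\ge1/3$ and $1-nh^2/d\ge t$. Put $y=e^{-(1-h)\lambda}$, so that
$$1\ge y\ge m^{h-1}\gtrsim m^{\sqrt{m/n}-1}.$$
For $C_0$, we have $Z=6$ and $U=5\lambda/6$. For $C_u$, we have $Z'=6+\zeta$ with $\zeta=y-e^{-\lambda}\in[0,y]$, and $U'=\lambda\big(1-(1+hy)/Z'\big)$. Hence
$$S_1(C_0)-S_1(C_u)=\frac{\lambda(6hy-\zeta)}{6Z'}-\log\Big(1+\frac\zeta6\Big)\ge y\Big(\frac\lambda{42}-\frac16\Big)\gtrsim y\log m .$$
Lemma 4 gives the claimed bound.

*Part 3.* In Lemma 4, take $d=1$, $\lambda=1$, $h=(2n)^{-1/2}$ and $Q=0\oplus\log(m-2)\,I_{m-2}$. As the first eigenvalue $\mu$ moves through $[1-h,1]$, we have $Z\le3$ and $U\ge\frac13\log(m-2)$. Therefore
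$$\frac{\partial S_1}{\partial\mu}=\frac{e^{-\mu}}Z(U-\mu)\gtrsim\log m .$$
Lemma 4 gives $R(m,n)\gtrsim(\log m)/\sqrt n$, for every $n$. ∎

### A.5 Proof of Theorem 3

For any fixed $\theta\in(\sqrt\gamma,1)$, inequality (10) bounds the risk of $\hat S$ by $m^{\max\{a\theta-1,\,-1/2\}+o(1)}$. Letting $\theta$ decrease to $\sqrt\gamma$ gives the first upper bound. The bound $R_a\le\frac12\log m$ always holds.

We have already shown that $R_a\ge R\gtrsim(\log m)/\sqrt n$. For the other lower bound, apply Lemma 4 with $d=m$, no block $Q$, $\lambda=a\log m$, and a fixed $h$ satisfying $0<h<\sqrt\gamma$ and $h\le1/a$. All these matrices have $Z_1\ge m^{1-a}$, and $S_1(C_0)=\log m$. The hidden eigenvalue has Gibbs weight
$$\rho_1=\frac{m^{ah}}{m-1+m^{ah}}\ge\tfrac12m^{ah-1}.$$
In the identity
$$\log m-S_1(C_u)=\sum_i\Big(\rho_i\log(m\rho_i)-\rho_i+\frac1m\Big),$$
every summand is nonnegative. Keeping only the first gives, for large $m$,
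$$R_a\gtrsim_{a,\gamma,h}m^{ah-1}\log m .$$
If $a\sqrt\gamma<1$, let $h$ increase to $\sqrt\gamma$. If $a\sqrt\gamma>1$, take $h=1/a$. ∎

### A.6 Proof of Proposition 4

Take $C=0\oplus\lambda I_{m-1}$ with $\lambda=(\log m)/(1-\sqrt\gamma/2)$. Since $m(1+\lambda)e^{-\lambda}\to0$, we have $S_1(C)\to0$.

Put $e_-=(1-\sqrt\gamma)^2$, and fix $\varepsilon>0$ with $e_-+\varepsilon<1-\sqrt\gamma/2$. With probability tending to one, all nonzero eigenvalues of $C_n$ exceed $\lambda(e_--\varepsilon)$ (Silverstein, 1985). Also with probability tending to one, at least $c\,m$ of them lie below $\lambda(e_-+\varepsilon)$, for some $c=c(\gamma,\varepsilon)>0$ (Marchenko and Pastur, 1967).

On these events, the sample partition function is at least $c\,m\,e^{-\lambda(e_-+\varepsilon)}$, which tends to infinity. The zero mode therefore has weight $o(1)$, and every other mode has weight at most $e^{2\varepsilon\lambda}/(cm)$. It follows that
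$$S_1(C_n)\ge(1-o(1))\big(\log m-2\varepsilon\lambda+\log c\big).$$
Since $\lambda\le2\log m$ and $\varepsilon$ is arbitrarily small, $S_1(C_n)/\log m\to1$ in probability. ∎
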